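# Stable estimators of a conditional quantile with Hilbert-valued regressors: optimal $L^1$ weights, and exact rates for Gaussian curves

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $L^1$ kernel estimator of a conditional quantile is monotone in the responses and never amplifies a perturbation of them. We ask how accurate an estimator with either property can be. For any fixed design in a Hilbert space and a second-order smoothness class, an $L^1$ estimator with weights given by a convex program is minimax among such estimators, up to a constant, once the value of the program is small. For Gaussian regressors with eigenvalues $\lambda_j\sim cj^{-\alpha}$, at almost every curve, it is asymptotically exactly minimax among them. Their minimax error is logarithmic, and is asymptotically the same in the linear model as in the whole smoothness class. The kernel estimator, at its best deterministic bandwidth, misses it by the factor $(\alpha+1)^{(\alpha-1)/2}$. For these regressors we also find the exact trade-off between accuracy and amplification in the linear model, with Gaussian errors or, for the median, with unknown symmetric errors.

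**Keywords** Conditional quantile · functional data · minimax error · small ball probability · stability.

**AMS Subject classification** Primary 62G08; secondary 62C20 · 62G35 · 60G15.

## 1 Introduction

Consider a real response $Y$ and a regressor $X$ in a separable Hilbert space $\mathcal F$. Write $F^z$ for the distribution function of $Y$ given $X=z$. Given a curve $x\in\mathcal F$ and a level $p\in(0,1)$, we wish to estimate
$$t_p(x)=\inf\{t:F^x(t)\ge p\}.$$

Laksaci, Lemdani and Ould-Saïd (2009) do so by minimizing a kernel-weighted $L^1$ criterion. They prefer this approach because it is robust to small departures. One precise form of that robustness is immediate: if every response moves by at most $\epsilon$, so does the estimate. However, their rate of convergence is only logarithmic for regressors such as Brownian motion, whereas polynomial rates are available in the functional linear model (Cardot et al., 2005; Cai and Hall, 2006; Kato, 2012).

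Slow rates are usually attributed to the size of the nonparametric model. The lower bounds of Mas (2012) and Chagny and Roche (2014) concern Hölder classes, and that of Chowdhury and Chaudhuri (2020) concerns kernel estimators. None of them says whether a better estimator could keep this robustness and still profit from smoothness or linearity. In finite dimension it can: nonnegative weights can be balanced around an interior point, and then have the bias of a local linear fit (Hall et al., 1999; Cai, 2002).

We show that for Gaussian curves with polynomially decaying eigenvalues, stability alone forces the logarithmic rate. For example, let $X$ be Brownian motion in $L^2[0,1]$, let the slope range over the unit ball, and let the errors be Gaussian. At almost every $x$ the following holds in the linear model.

- The minimax error among monotone or non-amplifying estimators is asymptotic to $(32\log n)^{-1/2}$.
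- A reweighted $L^1$ estimator attains this value, without using linearity or knowing the covariance or the error law.
- The error of the kernel estimator, at its best deterministic bandwidth, is $\sqrt3$ times larger.
- If amplification by a factor $\Lambda_n=n^{\gamma+o(1)}\ge1$ is allowed, with $0\le\gamma<1/4$, the minimax error is asymptotic to $\Lambda_n^{-1}\{32(1-4\gamma)\log n\}^{-1/2}$.

To our knowledge, minimax estimation under this constraint has not been studied for functional regressors. Several of our tools have precedents. Duality between optimal weights and hardest pairs of models goes back to Sacks and Ylvisaker (1978) and Donoho (1994). Our program resembles the penalized synthetic control criterion of Abadie and L'Hour (2021). Goodman (1988) showed that a Gaussian sample fills out a dilated Cameron–Martin ball, and Dereich (2003) studied small balls around a typical Gaussian centre. A conflict between speed and stability is known in numerical approximation (Platte et al., 2011).

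Section 2 defines the estimators. Section 3 contains the hypotheses and the theorems, which are reduced there to lemmas proved in Section 4.

## 2 Stable estimators of the conditional quantile

Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)$. We write an estimator as $T(y)$, where $y\in\mathbb R^n$ is the vector of responses. Its dependence on the regressors is unrestricted. We call $T$ *monotone* if $y\le y'$ coordinatewise implies $T(y)\le T(y')$. We call it *$\Lambda$-stable* if
$$|T(y)-T(y')|\le\Lambda\max_i|y_i-y_i'|\qquad\text{for all }y,y'.$$
Let $\mathcal T_1$ be the set of estimators that are monotone or $1$-stable. For $\Lambda>1$, let $\mathcal T_\Lambda$ be the set of $\Lambda$-stable estimators.

Let $w$ be a probability vector depending only on the regressors, and put $\psi_p(t)=(2p-1)t+|t|$. As in Laksaci et al. (2009, equation (4)), the smallest minimizer of $\sum_iw_i\psi_p(Y_i-t)$ is
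$$\hat t_w=\inf\Big\{t:\sum_iw_i\mathbb 1_{\{Y_i\le t\}}\ge p\Big\}.\tag{1}$$
This estimator is monotone and commutes with translations, so it is $1$-stable. The kernel estimator $\hat t_p(x)$ uses weights $W_i\propto K(\|X_i-x\|/h)$. Whenever all the unnormalized weights vanish, we set the estimator to $0$.

We propose other weights. With $|\cdot|$ the Euclidean norm, put
$$B(w)=\Big\|\sum_iw_i(X_i-x)\Big\|,\qquad S(w)=\sum_iw_i\|X_i-x\|^2,$$
$$\Delta_n=\min_w\{B(w)+S(w)+|w|\},\tag{2}$$
where the minimum is over probability vectors. The minimizer $\tilde w$ is unique, because $|w|$ is strictly convex on the simplex. We define $\tilde t_p(x)=\hat t_{\tilde w}$. It involves no bandwidth.

As no moment of $Y$ is required, we measure the error over a class $\mathcal C$ of conditional laws by
$$\mathcal R(T,\mathcal C)=\inf\Big\{\delta>0:\sup_{\mathcal C}\mathbb P\big(|T-t_p(x)|>\delta\big)\le\tfrac14\Big\},\qquad \mathcal R_n(\Lambda,\mathcal C)=\inf_{T\in\mathcal T_\Lambda}\mathcal R(T,\mathcal C).$$
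We write $\mathcal R_X$ when the probability is conditional on $X_1,\dots,X_n$.

## 3 Main results

Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$, and $\phi_x(h)=\mathbb P(\|X-x\|\le h)$. Fix constants $0<C_1\le\Phi'(\Phi^{-1}(p))$ and $C_2\ge1$. The letter $C$ denotes constants that may change from line to line.

The *linear class* $\mathcal L$ consists of the models
$$Y=a+\langle\theta,X\rangle+\varepsilon,\qquad a\in\mathbb R,\quad\|\theta\|\le1,\tag{3}$$
where $\varepsilon\sim\mathcal N(-\Phi^{-1}(p),1)$ is independent of $X$. The *smooth class* $\mathcal P$ consists of the conditional laws satisfying the following hypothesis.

**(H1)** There are $t\in\mathbb R$, $f\ge C_1$ and $\|\theta\|\le1$ such that, for all $z\in\mathcal F$ and $u\in\mathbb R$,
$$\big|F^z(t+u)-p-f\cdot(u-\langle\theta,z-x\rangle)\big|\le C_2\,(u^2+\|z-x\|^2).$$

**Comments on the hypothesis.** Taking $z=x$ shows that $t=t_p(x)$. Hypothesis (H1) is a second-order regularity condition that allows heteroscedastic and heavy-tailed errors. Since $\Phi'\le\frac25$ and $|\Phi''|\le\frac14$, Taylor's formula gives $\mathcal L\subset\mathcal P$. It also shows that (H1) still holds when $\pm\frac12\|X-x\|^2$ is added to (3).

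### 3.1 Arbitrary regressors

Put $C_0=(6C_2+4)/C_1$ and $\delta_0=C_1/(4C_2C_0)$.

**Theorem 3.1** *For every $n$ and all values of the regressors, every $T\in\mathcal T_1$ satisfies $\mathcal R_X(T,\mathcal P)\ge\Delta_n/2$. If $\Delta_n\le\delta_0$, then $\mathcal R_X(\tilde t_p(x),\mathcal P)\le C_0\Delta_n$.*

The proof rests on two lemmas.

**Lemma 3.1** *Under (H1), if $S(w)+|w|\le\delta_0$, then*
$$\mathbb P\Big(|\hat t_w-t_p(x)|>B(w)+C_0\{S(w)+|w|\}\ \Big|\ X_1,\dots,X_n\Big)\le2e^{-8}.$$

**Lemma 3.2** *Consider the two models $Y=\pm m(X)+\varepsilon$, with $\varepsilon$ as in $\mathcal L$. Suppose that $m(X_i)=\tilde m_i+v_i$, where $\tilde m$ and $v$ depend only on the regressors and $\mathbb E|v|^2\le\frac14$. Suppose also that, for a constant $d$,*
$$T(y+\tilde m)-T(y-\tilde m)\le2d\qquad\text{for all }y.$$
*Then the error of $T$ over these two models is at least $m(x)-d$. This applies to fixed regressors as well as to random ones.*

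**Proof of Theorem 3.1.** The upper bound follows from Lemma 3.1, since $C_0\ge1$.

For the lower bound, write the two norms in (2) as maxima of linear forms. The minimax theorem provides $\|\theta\|\le1$ and $|u|\le1$ such that
$$g(X_i)+u_i\ge\Delta_n\quad\text{for all }i,\qquad\text{where }g(z)=\langle\theta,z-x\rangle+\|z-x\|^2.$$
For $d\ge0$, take $m=d+(\Delta_n-g)/2$, $v=u/2$ and $\tilde m_i=m(X_i)-v_i$. Both models belong to $\mathcal P$. Moreover $m(x)-d=\Delta_n/2$ and $\tilde m_i\le d$.

If $T$ is monotone, take $d=0$. If $T$ is $1$-stable, take $d$ so large that $\tilde m_i\ge-d$ for all $i$. Lemma 3.2 applies in both cases. ■

### 3.2 The cost of stability for Gaussian regressors

We use the following hypotheses.

**(H2)** $X$ is centred Gaussian. Its covariance $\Gamma$ has an orthonormal eigenbasis $(e_j)$ with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. The numbers $\eta_j=\langle x,e_j\rangle/\sqrt{\lambda_j}$ satisfy $\sum_j\eta_j^2=\infty$.

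**(H3)** $m^{-1}\sum_{j\le m}\eta_j^2\to1$.

**(H4)** $\lambda_j\sim cj^{-\alpha}$ for some $c>0$ and $\alpha>1$.

**Comments on the hypotheses.** By the strong law of large numbers, the conditions on $x$ hold for almost every $x$ under the law of $X$. Brownian motion satisfies (H4) with $\alpha=2$ and $c=\pi^{-2}$.

Put $\|z\|_\Gamma^2=\sum_j\langle z,e_j\rangle^2/\lambda_j$. The answer is expressed through the distance
$$\rho(R)=\inf\{\|x-z\|:\|z\|_\Gamma\le R\}.$$

When $p=\frac12$, we also consider a larger linear class $\mathcal M$. It consists of the models (3) in which $\varepsilon$ is independent of $X$ and has an unknown symmetric density, bounded below by $C_3$ on $\{|u|\le1+2\sqrt{\lambda_1}\}$. We fix $0<C_3\le\Phi'(1+2\sqrt{\lambda_1})$, so that $\mathcal L\subset\mathcal M$.

**Theorem 3.2** *Assume (H2). Let $\mathcal C=\mathcal L$ with any $p$, or $\mathcal C=\mathcal M$ with $p=\frac12$. For $\Lambda\ge1$ and $r\ge1$, put $k=n\bar\Phi(r)$. Then*
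$$\min\Big\{\rho(\Lambda r),\frac{\Lambda}{10\sqrt k}\Big\}\le\mathcal R_n(\Lambda,\mathcal C)\le\rho(\Lambda r)+\frac{5\Lambda}{C_3\sqrt k},$$
*where the upper bound requires $k\ge25/C_3^2$.*

We first describe $\rho$. For $\mu\ge0$, put
$$s_j=\frac{\mu\lambda_j}{1+\mu\lambda_j},\qquad z_\mu=\sum_js_j\langle x,e_j\rangle e_j,\qquad b(\mu)=\|x-z_\mu\|.$$

**Lemma 3.3** *Under (H2), for each $R>0$ there is $\mu>0$ with $\|z_\mu\|_\Gamma=R$, and then $\rho(R)=b(\mu)$. Put $\theta_R=(x-z_\mu)/b(\mu)$ and $\sigma_R^2=\langle\Gamma\theta_R,\theta_R\rangle$. Then*
$$\sigma_R=\frac{R}{\mu b(\mu)},\qquad\langle\theta_R,x\rangle=\rho(R)+R\sigma_R.$$
*Moreover $\xi=\langle\theta_R,X\rangle/\sigma_R$ is standard normal and independent of $X-\xi z_\mu/R$.*

**Proof of Theorem 3.2.** Apply Lemma 3.3 with $R=\Lambda r$. Write $z=z_\mu$, $\sigma=\sigma_R$, and $\xi_i$ for the value of $\xi$ at $X_i$.

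*Lower bound.* Put $r'=r-1/r\ge0$. We have $\Phi'(r+u)\le\Phi'(r)e^{-ru}$ and $\bar\Phi(r)\ge\Phi'(r)/(2r)$. Hence
$$\mathbb E(|\xi|-r')_+^2\le2\Phi'(r)\int_0^\infty y^2e^{1-ry}\,dy\le\frac{22\,\bar\Phi(r)}{r^2}.\tag{4}$$
Let $\tau=\min\{1,r/(10\sigma\sqrt k)\}$.

If $T$ is $\Lambda$-stable, take $m=\tau\langle\theta_R,\cdot\rangle$. Let $\tilde m_i$ be $m(X_i)=\tau\sigma\xi_i$ truncated to $[-\tau\sigma r',\tau\sigma r']$, and let $d=\Lambda\tau\sigma r'$.

If $\Lambda=1$ and $T$ is monotone, take $m=\tau(\langle\theta_R,\cdot\rangle-\sigma r')$, $\tilde m_i=\min\{m(X_i),0\}$ and $d=0$.

In both cases the models belong to $\mathcal L$, and (4) gives $\mathbb E|v|^2\le0.22$. By Lemma 3.2, the error is at least
$$m(x)-d=\tau\{\rho(R)+\Lambda\sigma/r\}\ge\min\{\rho(R),\Lambda/(10\sqrt k)\}.$$

*Upper bound.* In $\mathcal L$, the quantile is the median plus the known constant $\Phi^{-1}(p)$. It therefore suffices to treat $\mathcal M$. Put
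$$\omega(s)=e^{r(s-r)}\mathbb 1_{\{|s-r|\le1/r\}}.$$
Let $q_\pm$ be the medians (1) with weights proportional to $\omega(\pm\xi_i)$. The estimator
$$T=\frac{\Lambda+1}2\,q_+-\frac{\Lambda-1}2\,q_-$$
is $\Lambda$-stable.

Under the law reweighted by $\omega(\pm\xi)$, we have $\pm\xi=r+U$, where $U$ has a density proportional to $e^{-u^2/2}$ on $[-1/r,1/r]$. The law of $X-\xi z/R$ is unchanged. Consequently $Y$ is symmetric about
$$m_\pm=a\pm\langle\theta,z\rangle/\Lambda.$$
Indeed, $Y-m_\pm$ is the sum of $\varepsilon$ and an independent symmetric variable, whose variance is at most $\langle\Gamma\theta,\theta\rangle\le\lambda_1$. By Chebyshev's inequality, its density is at least $3C_3/4$ on $[-1,1]$.

We also have $\omega\le e$ and
$$\mathbb E\,\omega(\xi)\ge2e^{-1/2}\Phi'(r)/r\ge\bar\Phi(r).$$
Take $u=5/(C_3\sqrt k)\le1$ and $Z_i=\omega(\xi_i)(\mathbb 1_{\{Y_i\le m_++u\}}-\frac12)$. Then $\mathbb EZ_i\ge\frac34C_3u\,\mathbb E\omega(\xi)$ and $\mathbb EZ_i^2\le\frac e4\mathbb E\omega(\xi)$. Therefore
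$$\mathbb P\Big(\sum_iZ_i\le0\Big)\le\frac{4e}{9kC_3^2u^2}<\frac1{16}.$$
Outside this event the weights do not all vanish, and $q_+\le m_++u$. The three other deviations of $q_\pm$ are bounded in the same way.

Thus $|T-a-\langle\theta,z\rangle|\le\Lambda u$ with probability at least $\frac34$. Finally, $|\langle\theta,x-z\rangle|\le\rho(R)$. ■

The next lemma makes the bounds explicit. Put $I=\int_0^\infty(1+u^\alpha)^{-1}du=(\pi/\alpha)/\sin(\pi/\alpha)$ and $D=(c\mu)^{1/\alpha}$.

**Lemma 3.4** *Under (H2)–(H4), as $\mu\to\infty$,*
$$\|z_\mu\|_\Gamma^2\sim\frac{\alpha-1}\alpha ID,\qquad\mu\,b(\mu)^2\sim\frac{ID}\alpha.$$
*Consequently $\rho(R)\sim AR^{1-\alpha}$ as $R\to\infty$, where $A^2=\frac{cI}\alpha\big(\frac{(\alpha-1)I}\alpha\big)^{\alpha-1}$.*

*Under (H2) and (H3), if instead $\log\lambda_j\sim-2\beta j$ with $\beta>0$, then $\log\rho(R)\sim-\beta R^2$.*

**Corollary 3.1** *Assume (H2) and (H3), and let $\mathcal C$ be as in Theorem 3.2.*

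*(i) Under (H4), if $\Lambda_n\ge1$ and $\log\Lambda_n/\log n\to\gamma\in[0,\frac1{2\alpha})$, then*
$$\mathcal R_n(\Lambda_n,\mathcal C)\sim A\,\big\{2(1-2\alpha\gamma)\,\Lambda_n^2\log n\big\}^{-(\alpha-1)/2}.$$

*(ii) If $\log\lambda_j\sim-2\beta j$ with $\beta>0$, and $\Lambda\ge1$ is fixed, then*
$$\mathcal R_n(\Lambda,\mathcal C)=n^{-2\beta\Lambda^2/(1+4\beta\Lambda^2)+o(1)}.$$

**Proof of Corollary 3.1.** For $\kappa<1$, take $r=\sqrt{2(1-\kappa)\log n}$ in Theorem 3.2, so that $k=n^{\kappa+o(1)}$.

In case (i), $\Lambda_n/\sqrt k=n^{\gamma-\kappa/2+o(1)}$ and $\rho(\Lambda_nr)=n^{-(\alpha-1)\gamma+o(1)}$. For $\kappa>2\alpha\gamma$, the upper bound is $(1+o(1))\rho(\Lambda_nr)$. For $\kappa<2\alpha\gamma$, negative values being allowed, the lower bound is eventually $\rho(\Lambda_nr)$. Let $\kappa\to2\alpha\gamma$.

In case (ii), take $\kappa=4\beta\Lambda^2/(1+4\beta\Lambda^2)$. Both terms are then $n^{-\kappa/2+o(1)}$. ■

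**Remark 3.1**

- Under (H2)–(H4), the choice $\Lambda=n^{1/(2\alpha)}$, $r=1$ gives the error $O(n^{-(\alpha-1)/(2\alpha)})$. No estimator, stable or not, has a smaller order. To see this, use Lemma 3.2 with $\tilde m=0$ and $m=\min\{1,(2\sigma_R\sqrt n)^{-1}\}\langle\theta_R,\cdot\rangle$, which gives the lower bound $\min\{\rho(R),R/(2\sqrt n)\}$. So (i) covers every exponent $\gamma$ below the one at which stability stops affecting the rate.
- Smoother slopes do not remove the logarithm. For the constraint $\sum_jj^{2\nu}\langle\theta,e_j\rangle^2\le1$ with $\nu>0$, multiply the $j$th coordinates of $X$ and $x$ by $j^{-\nu}$. Then (i) applies with $\alpha+2\nu$ in place of $\alpha$.
- In case (ii), even a $1$-stable estimator converges polynomially. A kernel bandwidth cannot decay polynomially without emptying the ball, because $\phi_x(h)=O(h^m)$ for every $m$.

### 3.3 Exact comparison of the two $L^1$ estimators

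The estimator in Theorem 3.2 uses $\Gamma$ and the symmetry of the errors. We now return to $\tilde t_p(x)$ and $\hat t_p(x)$, which use neither. As in Laksaci et al. (2009), we assume the following.

**(H5)** $K$ is measurable, vanishes outside $[0,1]$, and satisfies $0<C_4\le K\le C_5<\infty$ on $[0,1]$.

Put $\rho_n=\rho(\sqrt{2\log n})$, so that $\rho_n\sim A(2\log n)^{-(\alpha-1)/2}$.

**Theorem 3.3** *Assume (H2)–(H4), and let $p\in(0,1)$.*

*(i) We have $\mathcal R_n(1,\mathcal L)\sim\mathcal R_n(1,\mathcal P)\sim\mathcal R(\tilde t_p(x),\mathcal P)\sim\rho_n$.*

*(ii) Under (H5), for every deterministic sequence of bandwidths,*
$$\liminf_{n\to\infty}\ \mathcal R(\hat t_p(x),\mathcal L)/\rho_n\ge(\alpha+1)^{(\alpha-1)/2}.$$

*(iii) Under (H5), if $n\phi_x(h)=n^{o(1)}$ and $n\phi_x(h)\rho_n^2\to\infty$, then*
$$\mathcal R(\hat t_p(x),\mathcal P)\sim(\alpha+1)^{(\alpha-1)/2}\rho_n,\qquad h\sim(\alpha+1)^{\alpha/2}\rho_n.$$

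The conditions of (iii) hold, for instance, when $n\phi_x(h)=\exp\sqrt{\log n}$. The proof needs three more lemmas. Let $P_\mu$ be the Gaussian law with mean $z_\mu$, eigenvectors $e_j$ and eigenvalues $\lambda_j(1-s_j)\le\min(\lambda_j,1/\mu)$.

**Lemma 3.5** *Under (H2)–(H4), to each $h>0$ one can associate $\mu=\mu(h)\ge0$ such that, for every Borel set $E$,*
$$\mathbb P\big(X\in E\ \big|\ \|X-x\|\le h\big)\le Ce^{C\sqrt D}P_\mu(E),\tag{5}$$
*where $C$ does not depend on $h$. Moreover $h\to0$ if and only if $\mu\to\infty$, and then*
$$-\log\phi_x(h)\sim\frac{\alpha^2-1}{2\alpha}ID,\qquad h^2\sim(\alpha+1)\,b(\mu)^2.\tag{6}$$

**Lemma 3.6** *Under (H2)–(H4), $\Delta_n\le(1+o_{\mathbb P}(1))\rho_n$.*

**Lemma 3.7** *Under (H2)–(H5), fix $\tau\in(0,1)$. Let $\mu_n$ be the value of $\mu$ at which $D=(1+\tau)D_n^*$, where $D_n^*=2\alpha\log n/\{(\alpha^2-1)I\}$. Then, for every deterministic sequence of bandwidths,*
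$$\mathcal R(\hat t_p(x),\mathcal L)\ge(1-\tau-o(1))\,b(\mu_n).$$

**Proof of Theorem 3.3.** (i) Corollary 3.1 gives $\mathcal R_n(1,\mathcal L)\sim\rho_n$. Since
$$\mathcal R_n(1,\mathcal L)\le\mathcal R_n(1,\mathcal P)\le\mathcal R(\tilde t_p(x),\mathcal P),$$
it remains to bound the last quantity from above.

Use Lemma 3.3 with $R=\sqrt{2\log n}$. As $n\bar\Phi(R)\to0$, we have $\max_i\xi_i\le R$ with probability tending to one. On this event every probability vector satisfies
$$B(w)\ge\Big\langle\theta_R,\,x-\sum_iw_iX_i\Big\rangle\ge\rho_n.$$
Lemma 3.6 then forces $B(\tilde w)=(1+o_{\mathbb P}(1))\rho_n$ and $S(\tilde w)+|\tilde w|=o_{\mathbb P}(\rho_n)$. These statements concern only the regressors, so Lemma 3.1 gives the result uniformly over $\mathcal P$.

(ii) By Lemma 3.4, the value of $D$ at which $\|z_\mu\|_\Gamma^2=2\log n$ is asymptotic to $(\alpha+1)D_n^*$. Also $b(\mu)$ is asymptotically proportional to $D^{-(\alpha-1)/2}$. Hence
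$$D\sim D_n^*\quad\Longrightarrow\quad b(\mu)\sim(\alpha+1)^{(\alpha-1)/2}\rho_n.\tag{7}$$
Now let $\tau\to0$ in Lemma 3.7.

(iii) Here $-\log\phi_x(h)\sim\log n$, so $D\sim D_n^*$ by (6). Relations (6) and (7) give the stated equivalent of $h$.

The number $N$ of regressors in the ball satisfies $N/(n\phi_x(h))\to1$ in probability. Since $S(W)\le h^2$ and $|W|^2\le C_5/(C_4N)$, we obtain $S(W)+|W|=o_{\mathbb P}(\rho_n)$.

Next, (5) shows that for every unit vector $\theta$,
$$\mathbb P\big(|\langle\theta,X-z_\mu\rangle|>u\ \big|\ \|X-x\|\le h\big)\le\min\{1,\,Ce^{C\sqrt D-\mu u^2/2}\}.$$
The integral of the right-hand side over $u>0$ is $O(D^{1/4}\mu^{-1/2})=o(\rho_n)$. Thus the conditional mean of $K(\|X-x\|/h)(X-z_\mu)$, given that $X$ is in the ball, has norm $o(\rho_n)$.

Given $N$, the points in the ball are independent with this conditional law. The average of the corresponding vectors therefore differs from its mean by $O_{\mathbb P}(h/\sqrt N)$. As the sum of the kernel values is at least $C_4N$, we get $B(W)=b(\mu)+o_{\mathbb P}(\rho_n)$. Lemma 3.1 and (7) give the upper bound, and (ii) gives the lower bound. ■

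**Remark 3.2** For Brownian motion, $I=\pi/2$ and $A=1/4$, which yields the values in the introduction. All the errors above are worst-case errors, and the least favourable slope changes with $n$. For $\Lambda>1$ and $p\ne\frac12$, the lower bound of Theorem 3.2 remains valid when the error law is unknown, but we have not proved a matching upper bound in that case.

## 4 Auxiliary results and proofs

**Proof of Lemma 3.1.** Abbreviate $B=B(w)$ and $S=S(w)$, and put $u=B+C_0(S+|w|)$. Jensen's inequality gives $B^2\le S$, so $u^2\le2S+2C_0^2(S+|w|)^2$. By (H1),
$$\sum_iw_iF^{X_i}(t+u)-p\ge C_1(u-B)-C_2(u^2+S)\ge\tfrac12C_1C_0(S+|w|)-3C_2S\ge2|w|,$$
where the second inequality uses $S+|w|\le\delta_0$. In the same way, $p-\sum_iw_iF^{X_i}(t-u)\ge2|w|$.

By (1) and the inequality of Hoeffding (1963), each of the events $\{\hat t_w>t+u\}$ and $\{\hat t_w\le t-u\}$ has conditional probability at most $e^{-8}$. ■

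**Proof of Lemma 3.2.** Let $\delta<m(x)-d$, and let $\varepsilon$ now denote the vector of errors. By the assumption on $T$, the events
$$\{|T(\varepsilon+\tilde m)-m(x)|\le\delta\}\qquad\text{and}\qquad\{|T(\varepsilon-\tilde m)+m(x)|\le\delta\}$$
are disjoint.

Given the regressors, the total variation distance between the laws of $\varepsilon\pm\tilde m$ and $\varepsilon\pm(\tilde m+v)$ is $2\Phi(|v|/2)-1\le|v|/\sqrt{2\pi}$. Its expectation is less than $\frac15$. The probabilities of $\{|T-t_p(x)|\le\delta\}$ in the two models therefore sum to less than $\frac75$. One of them is less than $\frac34$. ■

**Proof of Lemma 3.3.** The quantity $\|z_\mu\|_\Gamma^2=\sum_js_j^2\eta_j^2$ is finite and continuous in $\mu$, and it increases from $0$ to $\infty$. This gives $\mu$.

A coordinatewise computation shows that $\mu\Gamma(x-z_\mu)=z_\mu$. Hence
$$\sigma_R=\frac{R}{\mu b(\mu)},\qquad\langle\theta_R,z_\mu\rangle=R\sigma_R,\qquad\mathbb E(\xi X)=\frac{z_\mu}R.$$
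The last identity gives the independence, and the second gives $\langle\theta_R,x\rangle=b(\mu)+R\sigma_R$.

Finally, if $\|z\|_\Gamma\le R$, then $\langle\theta_R,z\rangle\le R\sigma_R$. Therefore $\|x-z\|\ge\langle\theta_R,x-z\rangle\ge b(\mu)$. ■

**Proof of Lemma 3.4.** Let $G$ be continuous with $0\le G(y)\le C\min(y,1)$. We claim that
$$\frac1D\sum_j\eta_j^2\,G(\mu\lambda_j)\longrightarrow\int_0^\infty G(u^{-\alpha})\,du.\tag{8}$$
By (H3), the measures $D^{-1}\sum_j\eta_j^2\delta_{j/D}$ converge to Lebesgue measure on bounded intervals. By (H4), $\mu\lambda_j=(j/D)^{-\alpha}(1+o(1))$ uniformly for $j\ge\epsilon D$. The terms with $j<\epsilon D$ contribute $O(\epsilon)$. Summing over dyadic blocks, those with $j>D/\epsilon$ contribute $O(\epsilon^{\alpha-1})$. This proves (8).

The same argument applies with $\eta_j^2$ replaced by $1$. In that case it also covers $G(y)=\log(1+y)$, because $\log(1+Cu^{-\alpha})$ is integrable at $0$.

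For $s(u)=(1+u^\alpha)^{-1}$, integration by parts gives
$$\int_0^\infty s(1-s)=\frac I\alpha,\qquad\int_0^\infty s^2=\frac{\alpha-1}\alpha I,\qquad\int_0^\infty\log(1+u^{-\alpha})\,du=\alpha I.\tag{9}$$
Since $\|z_\mu\|_\Gamma^2=\sum_js_j^2\eta_j^2$ and $\mu b(\mu)^2=\sum_js_j(1-s_j)\eta_j^2$, the first two assertions follow. Eliminating $\mu=D^\alpha/c$ gives the equivalent of $\rho$.

Suppose now that $\log\lambda_j\sim-2\beta j$, and let $R$ be large. For $m=\lfloor(1-\epsilon)R^2\rfloor$, the projection of $x$ on $e_1,\dots,e_m$ has $\Gamma$-norm at most $R$. Since $\eta_j^2=O(j)$,
$$\rho(R)^2\le\sum_{j>m}\lambda_j\eta_j^2\le e^{-2\beta m(1+o(1))}.$$
For $m=\lceil(1+\epsilon)R^2\rceil$, the triangle inequality in the first $m$ standardized coordinates gives
$$\rho(R)^2\ge\lambda_m\Big\{\Big(\sum_{j\le m}\eta_j^2\Big)^{1/2}-R\Big\}^2\ge\lambda_m.$$
Let $\epsilon\to0$. ■

**Proof of Lemma 3.5.** Put $Q=\|X-x\|^2$ and $Z=\mathbb Ee^{-\mu Q/2}$. Then $P_\mu$ has density $e^{-\mu Q/2}/Z$ with respect to the law of $X$. Let $M$ and $V$ be the mean and variance of $Q$ under $P_\mu$. Coordinatewise computation, together with (8) and (9), gives
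$$-2\log Z=\sum_j\log(1+\mu\lambda_j)+\sum_js_j\eta_j^2\sim(\alpha+1)ID,$$
$$\mu M=\sum_js_j+\sum_js_j(1-s_j)\eta_j^2\sim(1+1/\alpha)ID,$$
$$\mu^2V=2\sum_js_j^2+4\sum_js_j^2(1-s_j)\eta_j^2=O(D).$$

The function $\mu\mapsto M+2\sqrt V$ is positive and continuous on $[0,\infty)$, and it tends to $0$. If $h^2$ exceeds its value at $0$, take $\mu=0$. Then $\phi_x(h)\ge\frac34$ by Chebyshev's inequality, and (5) holds.

Otherwise choose $\mu$ with $h^2=M+2\sqrt V$. Chebyshev's inequality gives $P_\mu(h^2-4\sqrt V\le Q\le h^2)\ge\frac34$. Consequently
$$\phi_x(h)\ge\tfrac34Ze^{\mu h^2/2-2\mu\sqrt V},\qquad\mathbb P(X\in E,\ Q\le h^2)\le Ze^{\mu h^2/2}P_\mu(E).$$
Dividing gives (5), since $\mu\sqrt V\le C(1+\sqrt D)$ for all $\mu\ge0$. Taking $E=\mathcal F$ gives
$$\log\phi_x(h)=\log Z+\mu h^2/2+O(\sqrt D).$$
As $\mu h^2\sim\mu M$, (6) follows. ■

**Proof of Lemma 3.6.** Fix $\kappa\in(0,1)$. Let $z=z_\mu$ correspond to $R=\sqrt{2(1-\kappa)\log n}$, and put
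$$\ell(y)=\langle y,\Gamma^{-1}z\rangle,\qquad E=\{y:\|y\|\le\rho_n^{2/3},\ |\ell(y)|\le1\}.$$
We use two classical facts about a centred Gaussian law. A symmetric convex set and a symmetric slab are positively correlated (Khatri, 1967; Šidák, 1967). A centred ball has at least the mass of any of its translates (Anderson, 1955). They give
$$\mathbb P(X\in E)\ge\phi_x(\rho_n^{2/3})\,\{2\Phi(1/R)-1\}=n^{-o(1)},$$
because (6) implies $-\log\phi_x(\rho_n^{2/3})=O((\log n)^{2/3})$.

Put $\omega_i=e^{\ell(X_i-z)}\mathbb 1_E(X_i-z)\le e$. The law of $X-z$ has density $e^{-\ell-R^2/2}$ with respect to that of $X$. Since $E$ is symmetric,
$$k:=n\,\mathbb E\omega_1=ne^{-R^2/2}\,\mathbb P(X\in E)=n^{\kappa+o(1)},\qquad\mathbb E\{\omega_1(X_1-z)\}=0.$$
Second moment bounds now give $\sum_i\omega_i=k(1+o_{\mathbb P}(1))$ and $\|\sum_i\omega_i(X_i-z)\|=O_{\mathbb P}(\sqrt k)$. For $w_i\propto\omega_i$ we conclude that
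$$B(w)\le\rho(R)+O_{\mathbb P}(k^{-1/2}),\qquad|w|=O_{\mathbb P}(k^{-1/2}),\qquad S(w)\le\{\rho_n^{2/3}+\rho(R)\}^2=o(\rho_n).$$
Hence $\Delta_n\le\{(1-\kappa)^{-(\alpha-1)/2}+o_{\mathbb P}(1)\}\rho_n$. Let $\kappa\to0$. ■

**Proof of Lemma 3.7.** Write $b_n=b(\mu_n)$, $\theta=(x-z_{\mu_n})/b_n$ and $b_n'=(1-\tau)b_n$. Consider the two models of $\mathcal L$ given by
$$Y^\pm=1\pm\langle\theta,x-X\rangle+\varepsilon,$$
built on the same regressors and errors. In both, $t_p(x)=1$.

We show that, with probability tending to one, the estimation error is at least $b_n'-o(b_n)$ in one or other of them. One model then has this property with probability at least $\frac12-o(1)$, which proves the lemma.

Let $N$ be the number of regressors in the ball. When $N=0$, the estimator is $0$ and its error is $1$. Along the indices with $\mu(h)>\mu_n$, (6) gives $n\phi_x(h)\to0$, so $N=0$ with probability tending to one. We may therefore assume that $\mu(h)\le\mu_n$.

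Each $s_j$ increases with $\mu$. Under $P_{\mu(h)}$, the Gaussian variable $\langle\theta,x-X\rangle$ thus has mean at least $b_n$. By Lemmas 3.3 and 3.4, its variance is at most $\langle\Gamma\theta,\theta\rangle=O(b_n^2/\log n)$.

Call $X_i$ *bad* if $\langle\theta,x-X_i\rangle<b_n'$. By (5), a point in the ball is bad with conditional probability at most
$$\pi_n:=n^{-c'},$$
for some $c'>0$ and all large $n$. We condition on $N$ and distinguish two cases.

If $1\le N\le\pi_n^{-1/2}$, then with probability at least $1-\sqrt{\pi_n}$ no point in the ball is bad. In that event, monotonicity and translation equivariance show that the two estimates differ by at least $2b_n'$. One of the two errors is then at least $b_n'$.

If $N>\pi_n^{-1/2}$, Markov's inequality and (H5) show that, with probability at least $1-\sqrt{\pi_n}$, the bad points have total weight at most $C\sqrt{\pi_n}$. With $u=\pi_n^{1/8}$, we then have
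$$\sum_iW_i\mathbb 1_{\{Y_i^+\le1+b_n'-u\}}\le\sum_iW_i\mathbb 1_{\{\varepsilon_i\le-u\}}+C\sqrt{\pi_n}.$$
Given the regressors, the sum on the right has mean at most $p-C_1u/2$ for large $n$, and variance at most $C\sqrt{\pi_n}$. By Chebyshev's inequality, the left-hand side is below $p$ with probability $1-O(\pi_n^{1/4})$. The error in the model $Y^+$ then exceeds $b_n'-u$, and $u=o(b_n)$. ■

## References

[1] Abadie, A., L'Hour, J. 2021. A penalized synthetic control estimator for disaggregated data, J. Amer. Statist. Assoc. 116 1817–1834.

[2] Anderson, T.W. 1955. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, Proc. Amer. Math. Soc. 6 170–176.

[3] Cai, T.T., Hall, P. 2006. Prediction in functional linear regression, Ann. Statist. 34 2159–2179.

[4] Cai, Z. 2002. Regression quantiles for time series, Econometric Theory 18 169–192.

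[5] Cardot, H., Crambes, C., Sarda, P. 2005. Quantile regression when the covariates are functions, J. Nonparametr. Stat. 17 841–856.

[6] Chagny, G., Roche, A. 2014. Adaptive and minimax estimation of the cumulative distribution function given a functional covariate, Electron. J. Stat. 8 2352–2404.

[7] Chowdhury, J., Chaudhuri, P. 2020. Convergence rates for kernel regression in infinite-dimensional spaces, Ann. Inst. Statist. Math. 72 471–509.

[8] Dereich, S. 2003. Small ball probabilities around random centers of Gaussian measures and applications to quantization, J. Theoret. Probab. 16 427–449.

[9] Donoho, D.L. 1994. Statistical estimation and optimal recovery, Ann. Statist. 22 238–270.

[10] Goodman, V. 1988. Characteristics of normal samples, Ann. Probab. 16 1281–1290.

[11] Hall, P., Wolff, R.C.L., Yao, Q. 1999. Methods for estimating a conditional distribution function, J. Amer. Statist. Assoc. 94 154–163.

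[12] Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 13–30.

[13] Kato, K. 2012. Estimation in functional linear quantile regression, Ann. Statist. 40 3108–3136.

[14] Khatri, C.G. 1967. On certain inequalities for normal distributions and their applications to simultaneous confidence bounds, Ann. Math. Statist. 38 1853–1867.

[15] Laksaci, A., Lemdani, M., Ould-Saïd, E. 2009. A generalized $L^1$-approach for a kernel estimator of conditional quantile with functional regressors: consistency and asymptotic normality, Statist. Probab. Lett. 79 1065–1073.

[16] Mas, A. 2012. Lower bound in regression for functional data by representation of small ball probabilities, Electron. J. Stat. 6 1745–1778.

[17] Platte, R.B., Trefethen, L.N., Kuijlaars, A.B.J. 2011. Impossibility of fast stable approximation of analytic functions from equispaced samples, SIAM Rev. 53 308–318.

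[18] Sacks, J., Ylvisaker, D. 1978. Linear estimation for approximately linear models, Ann. Statist. 6 1122–1137.

[19] Šidák, Z. 1967. Rectangular confidence regions for the means of multivariate normal distributions, J. Amer. Statist. Assoc. 62 626–633.
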